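# A Randomized Subexponential Method for Variational Inequality Problems with Well-Conditioned Lipschitz Uniform P-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many function evaluations are needed to reduce the natural residual of a variational inequality problem (VIP) in $R^n$. The feasible set is a Cartesian product of closed convex sets, and the mapping is a Lipschitz continuous uniform P-function with a known bound $\kappa\ge2$ on its condition number. Neither monotonicity nor differentiability is assumed. We give a randomized method that reduces the natural residual by a factor $\varepsilon$ with an expected number of $\exp\big(O(\sqrt{n\log\kappa\,\log(n\kappa)})\big)\log(2/\varepsilon)$ evaluations and projections. This bound is subexponential in $n$ whenever $\log\kappa=o(\sqrt n)$.

**Key words:** *variational inequality problem, uniform P-function, natural residual, complexity, random walk*

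**Mathematics Subject Classification:** *90C33, 65K15, 68W20*

## 1 Introduction

This paper gives a subexponential bound on the cost of solving a class of nonmonotone, nonsmooth variational inequality problems. Let $S=\prod_{i=1}^N S_i\subseteq R^n$, where each $S_i\subseteq R^{n_i}$ is nonempty, closed and convex, and let $F:S\to R^n$. The VIP asks for a point $x\in S$ with

$$\langle F(x),y-x\rangle\ge0\quad\forall y\in S.\tag{1}$$

The nonlinear complementarity problem is the case $S_i=[0,\infty)$. Writing $[\,\cdot\,]_+$ for the projection onto $S$, we measure accuracy by the natural residual

$$r(x):=\|x-[x-F(x)]_+\|.$$

Yamashita and Fukushima [18] proved that $r$ is level-bounded when $F$ is strongly coercive. They closed their paper by turning to Cartesian products and uniform P-functions, the standard nonmonotone counterpart of strongly monotone mappings. Their motivation was global convergence, since level-boundedness keeps the iterates of a descent method bounded. It says nothing, however, about how much work is needed to make $r$ small.

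For a Lipschitz continuous, strongly monotone mapping, the projection method reduces $r$ at a cost polynomial in the condition number [5]. Polynomial evaluation bounds are also known under the Minty condition [1] and for contractions in $\ell_p$-norms [3, 9]. For general Lipschitz mappings, exponentially many evaluations are necessary [10].

Much less is known for uniform P-functions. For smooth complementarity problems, descent on the Fischer–Burmeister function converges globally [6], but the usable step sizes depend on how fast the Jacobian varies. For nonsmooth mappings, linear convergence of descent on the D-gap function has been proved under other regularity assumptions [12]. If only the Lipschitz constant and the P-modulus are available, one can search a grid or, on a box, use nested bisection as is done for contractions in [7]. Both approaches are exponential in $n$.

We show that an expected number of

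$$\exp\Big(C\sqrt{n\log\kappa\,\log(n\kappa)}\Big)\log(2/\varepsilon)$$

evaluations suffices to reduce $r$ by a factor $\varepsilon$, where $\kappa\ge2$ is a known bound on the condition number. When $\kappa$ is polynomial in $n$, this is $n^{O(\sqrt n)}\log(2/\varepsilon)$. To our knowledge, it is the first subexponential bound that covers all Lipschitz uniform P-functions with such condition numbers.

The outer iteration is a proximal point method (compare [19]) for Robinson's normal map $G$ [16]. We invert $I+\theta G$ by a random walk, each move of which inverts $I+\theta'G$ for a smaller $\theta'$. The walk is slowed down by the distortion of volume between the two mappings. The P-property makes $\det(I+\theta G')$ a polynomial in $\theta$ with positive coefficients, and this makes the losses at successive levels of the recursion telescope.

Several tools are borrowed. The walk is a form of simulated tempering [15]; see [11] for annealing in convex optimization. Its analysis uses the random path method for electrical networks [14], and independent runs remove heavy tails in the spirit of [13]. The use of log-convexity to gain a square root is inspired by the cooling schedules of Štefankovič, Vempala and Vigoda [17].

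Throughout, $B(c,\rho)$ is a closed Euclidean ball and $\mathrm{vol}(\rho)$ is its volume in $R^n$. The letter $C$ denotes an absolute constant that may change from line to line.

## 2 Regularized Normal Maps

This section fixes the assumptions and derives an inequality for Jacobian determinants.

**Definition 2.1.** *A mapping $F:S\to R^n$ is a uniform P-function with modulus $\mu>0$ if*

$$\max_{1\le i\le N}\langle F_i(x)-F_i(y),x_i-y_i\rangle\ge\mu\|x-y\|^2\quad\forall x,y\in S.$$

*If $F$ also has Lipschitz constant $\Lambda$, we call $\Lambda/\mu$ its condition number.*

Multiplying $F$ by a positive number does not change (1). We therefore work under the following normalization.

**Assumption A.** *$F$ is a uniform P-function on $S$ with Lipschitz constant $1$ and modulus $1/\kappa$, where $\kappa\ge2$ is known.*

An example shows that constant linear preconditioning does not reduce this class to strongly monotone mappings or to contractions. It is a continuous version of a Boolean map from [2]. On $S=R\times R\times R$, with indices modulo 3, let

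$$F(x)=x+3\Phi(x),\qquad \Phi_i(x)=\max\{0,\min\{x_{i+1},-x_{i+2}\}\}.$$

The three sets $\{\Phi_i>0\}$ are disjoint, and $\Phi_i$ does not depend on $x_i$. Hence, for every diagonal matrix $D$ with entries in $[0,1]$, the mapping $I+3D\Phi=(I-D)+DF$ has the inverse $I-3D\Phi$. These inverses are uniformly Lipschitz continuous. Given $x$ and $y$, we can choose $D$ so that the square of the $i$th component of $(I-D)(x-y)+D(F(x)-F(y))$ is at most $\max\{0,(x_i-y_i)(F_i(x)-F_i(y))\}$. Thus $F$ is a uniform P-function.

On the other hand, the three matrices $I-3e_ie_{i+2}^T$ occur as Jacobians of $F$, and their average annihilates $(1,1,1)^T$. So there is no matrix $M$ for which $MF$ is strongly monotone or $I-MF$ is a contraction in some norm.

The normal map of (1) is

$$G(z):=F([z]_+)+z-[z]_+,\qquad z\in R^n.$$

A point $x$ solves (1) exactly when $x=[z]_+$ for a zero $z$ of $G$. By an *evaluation* we mean one projection and one evaluation of $F$, which together give one value of $G$.

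**Lemma 2.1** *Under Assumption A, $G$ has Lipschitz constant $2$, and for all $\theta\ge0$ and $z,z'\in R^n$,*

$$\|(I+\theta G)(z)-(I+\theta G)(z')\|\ge\frac{1+\theta}{3\kappa}\|z-z'\|.\tag{2}$$

*Proof.* The first claim holds because $[\,\cdot\,]_+$ and $I-[\,\cdot\,]_+$ are nonexpansive. Put $a=[z]_+-[z']_+$, $b=z-z'-a$ and $d=F([z]_+)-F([z']_+)$. The vector on the left of (2) is $h=a+\theta d+(1+\theta)b$.

Suppose $a\ne0$, and choose $i$ with $\langle a_i,d_i\rangle\ge\|a\|^2/\kappa$. Since $\|d\|\le\|a\|$, we have $\|a_i\|\ge\|a\|/\kappa$. The projection acts blockwise, so $\langle a_i,b_i\rangle\ge0$. Therefore

$$\|h\|\ge\frac{\langle h_i,a_i\rangle}{\|a_i\|}\ge\|a_i\|+\frac{\theta\|a\|^2}{\kappa\|a_i\|}\ge\frac{1+\theta}{\kappa}\|a\|.$$

The resulting bound is trivial if $a=0$. Moreover, $(1+\theta)\|b\|\le\|h\|+(1+\theta)\|a\|\le(1+\kappa)\|h\|$. Adding the bounds on $\|a\|$ and $\|b\|$ gives (2). □

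Letting $\theta\to\infty$ gives $\|G(z)-G(z')\|\ge\|z-z'\|/(3\kappa)$. By invariance of domain, a bi-Lipschitz mapping of $R^n$ into itself is onto. Hence $G$ and all the mappings $I+\theta G$ are bijections. We write $z^*$ for the zero of $G$ and $x^*=[z^*]_+$ for the unique solution of (1).

**Lemma 2.2** *Under Assumption A, for almost every $z$ the polynomial $\theta\mapsto\det(I+\theta G'(z))$ has positive coefficients.*

*Proof.* By Rademacher's theorem, $[\,\cdot\,]_+$ and $F([\,\cdot\,]_+)$ have derivatives $P$ and $Q$ at almost every $z$. Then $G'(z)=Q+I-P$, and Assumption A gives

$$\|Qh\|\le\|Ph\|,\qquad\max_i\langle(Ph)_i,(Qh)_i\rangle\ge\|Ph\|^2/\kappa\qquad\forall h\in R^n.$$

The projection onto $S_i$ is the nonexpansive gradient of a convex function. We may therefore choose an orthonormal basis of each block in which $P=\mathrm{diag}(p_1,\dots,p_n)$ with $0\le p_j\le1$.

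Let $h\ne0$. If $Ph=0$, then $G'(z)h=h$. Otherwise $p_jh_j(Qh)_j>0$ for some coordinate $j$, and so

$$h_j(G'(z)h)_j=h_j(Qh)_j+(1-p_j)h_j^2>0.$$

In both cases some product $h_j(G'(z)h)_j$ is positive. By the theorem of Fiedler and Pták [8], a matrix with this property has positive principal minors. The coefficients in question are sums of these minors. □

We now set

$$K=30\kappa,\qquad\gamma=\frac1{nK^2},\qquad m=\lceil\gamma^{-1}\log(48\kappa)\rceil,\qquad q=\Big\lceil\gamma^{-1}\sqrt{\log\kappa\,\log(n\kappa)/n}\,\Big\rceil.$$

For every integer $k$, let

$$\theta_k=\tfrac14e^{\gamma k},\qquad H_k=I+\theta_kG,\qquad J_k=\det H_k',\qquad R_k=J_k/J_{k-q}.$$

On a Borel null set containing the exceptional points of Lemma 2.2, we put $J_k=1$ for all $k$.

We have $12\kappa\le\theta_m\le13\kappa$. For $k\le m$, the mappings $H_k$ and $H_k^{-1}$ thus have Lipschitz constant $K$, and $H_k-H_{k-1}$ has Lipschitz constant $\gamma K$. By Lemma 2.2, $\log J_k(z)$ is a nondecreasing convex function of $k$, and

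$$1\le R_k\le e^{q\gamma n}.\tag{3}$$

We will often use the change of variables formula $\int\varphi(H_k(z))J_k(z)\,dz=\int\varphi(v)\,dv$ for Borel functions $\varphi\ge0$ [4].

**Definition 2.2.** *A function $\omega:R^n\to(0,\infty)$ is an $\eta$-weight if $\log\omega$ has Lipschitz constant $1/(3nK^2\eta)$.*

The next inequality is what makes the recursion telescope.

**Lemma 2.3** *Let Assumption A hold, let $l\le k\le m$, let $\omega$ be an $\eta$-weight, and let $\|\xi\|\le3nK\eta$. Then*

$$\int\omega(z)\,R_l\big(H_l^{-1}(H_l(z)+\xi)\big)\,J_k(z)\,dz\le(1+e)\int\omega(z)J_{k+q}(z)\,dz.$$

*Proof.* Put $z'=H_l^{-1}(H_l(z)+\xi)$, $d=k-l$ and $\psi=J_{k+q}/J_l$. By convexity, the slopes of $j\mapsto\log J_j$ over $[l,k]$ and $[l-q,l]$ do not exceed its slope over $[l,k+q]$. Hence

$$\frac{J_k(z)}{J_l(z)}\,R_l(z')\le\psi(z)^{d/(d+q)}\,\psi(z')^{q/(d+q)}\le\psi(z)+\psi(z').$$

Multiply by $\omega(z)J_l(z)$ and integrate. The term $\psi(z)$ gives $\int\omega J_{k+q}$. For the other term, $\|z-z'\|\le3nK^2\eta$ implies $\omega(z)\le e\,\omega(z')$, and the mapping $z\mapsto z'$ preserves the measure $J_l\,dz$. This term therefore gives at most $e\int\omega J_{k+q}$. □

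## 3 The Method

We construct procedures $\mathrm{INV}_k(z,y,\eta)$ for $k\le m$. An input is *admissible* if $\eta>0$ and $\|z-H_k^{-1}(y)\|\le\eta$. For every admissible input, the procedure will return a point within $\delta\eta$ of $H_k^{-1}(y)$. Its parameters are

$$\delta=(nK)^{-8n},\qquad\Gamma=24n^2K^4,\qquad\beta=1-\frac1{96nK^2\Gamma},$$

and the least even integer $L$ with $\beta^L\le\delta/(4nK^2)$. Both $m$ and $L$ are at most $(n\kappa)^C$. Also, $\beta^n\ge1/2$ and $\delta\le1/(16\Gamma)$.

For $k\le0$, the mapping $p\mapsto y-\theta_kG(p)$ is a contraction with ratio $1/2$. In this case $\mathrm{INV}_k$ applies it $L$ times, starting from $z$.

**Procedure $\mathrm{INV}_k(z,y,\eta)$ for $1\le k\le m$.**

**Step 1.** Put $\s=nK\eta$. For each $l=0,\dots,k-1$, draw four *targets of level $l$* independently and uniformly from $B(H_l(z),\sigma)$. The only target of level $k$ is $y$.

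**Step 2.** For each target $y'$ of level $0$, apply $p\mapsto y'-\theta_0G(p)$ to $z$ a total of $L$ times.

**Step 3.** For $l=1,\dots,k$ and each target $y'$ of level $l$, use the search below to find a point $p$ with

$$\|H_l(p)-y'\|\le\delta\eta/K.\tag{4}$$

Return the point found at level $k$.

Every target $y'$ of level $l$ lies in $B(H_l(z),\sigma)$, and the point computed for it lies within $\delta\eta$ of $H_l^{-1}(y')$.

**The search.** Five processes make one evaluation each in turn, until one of them produces a point satisfying (4).

The first process is a grid search starting from $z$. If the current point satisfies $\|H_l(p)-y'\|\le\rho$, then $H_l^{-1}(y')\in B(p,K\rho)$. A grid around $p$ with spacing $\rho/(K\sqrt n)$ and at most $(4K^2\sqrt n)^n$ points then contains a point for which this residual is at most $\rho/2$. After $\lceil\log_2(nK^2/\delta)\rceil$ such rounds, (4) holds. The grid search thus uses at most $T_0$ evaluations, for an integer $T_0\le1/\delta$.

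The other four processes are independent random walks, one for each point computed at level $l-1$. Put $s=l-q$ and

$$\sigma_j=\beta^j\sigma,\qquad\tau_j=\sigma_j/\Gamma,\qquad\eta_j=4K\tau_j,\qquad c_j=y'+\beta^j(H_l(z)-y').$$

Let $W_0=W_{L+1}=0$ and

$$W_j(v)=\frac1{\mathrm{vol}(\sigma_j)}\exp\Big(-2n\max\Big\{0,\frac{\|v-c_j\|}{\sigma_j}-1\Big\}\Big),\qquad1\le j\le L.$$

For $1\le j\le L$, the function $\log W_j$ has Lipschitz constant $2n/\sigma_j$, and polar coordinates give

$$\int W_j\le1+n\int_0^\infty e^{(n-1)t-2nt}\,dt\le2.\tag{5}$$

A walk has a state $(j,u)\in\{1,\dots,L\}\times R^n$ and stores a point $p$. The walk attached to the point $\tilde z$ starts with $j=1$, $p=\tilde z$, and $u$ uniform in $B\big(H_s(\tilde z),(1-\frac1{2n})\tau_1\big)$. It repeats the following move.

**(a)** Choose $j'=j\pm1$ with equal probabilities, and draw $u'$ uniformly from $B(u,\tau_{\min\{j,j'\}})$.

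**(b)** Compute $p_1=\mathrm{INV}_s(p,u,\eta_j)$ and $p_2=\mathrm{INV}_s(p,u',\eta_j)$ with fresh random numbers, and evaluate $G$ at both points. Stop if $p_2$ satisfies (4).

**(c)** With probability $\frac12\min\{1,W_{j'}(H_l(p_2))/W_j(H_l(p_1))\}$, replace $(j,u,p)$ by $(j',u',p_2)$. Otherwise replace $p$ by $p_1$.

The inequality $\|H_s(p)-u\|\le\tau_j$ holds initially. It makes both inputs in (b) admissible, and it is preserved because $K\delta\eta_j\le\tau_{j+1}$. Together with the grid search, this shows by induction that $\mathrm{INV}_k$ always terminates with the required accuracy.

**Outer iteration.** Let $x^0\in S$ and $\varepsilon\in(0,1)$. If $r(x^0)=0$, return $x^0$. Otherwise put $z^0=x^0-F(x^0)$ and $d_i=6\kappa\,2^{-i}r(x^0)$, and compute

$$z^{i+1}=\mathrm{INV}_m(z^i,z^i,2d_i).$$

Return $[z^i]_+$ for $i=\lceil\log_2(12\kappa/\varepsilon)\rceil$.

## 4 A Subexponential Bound on the Number of Evaluations

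Our main result is the following.

**Theorem 4.1** *Under Assumption A, the method of Section 3 always terminates with a point $x\in S$ such that*

$$r(x)\le\varepsilon\,r(x^0)\qquad\text{and}\qquad\|x-x^*\|\le\varepsilon\,r(x^0).$$

*The expected number of evaluations is at most*

$$\exp\Big(C\sqrt{n\log\kappa\,\log(n\kappa)}\Big)\log(2/\varepsilon),$$

*where $C$ is an absolute constant.*

The proof needs two preparations. The first is a tail version of the classical bound on hitting times by resistance times total mass [14].

**Lemma 4.1** *Let $P$ be a Markov kernel that is reversible with respect to a finite measure $w$, and put $\mathcal D(h)=\int h\,(h-Ph)\,dw$. Let $g\ge0$ be finite and measurable, with $\int g\,dw\le M$. Suppose that a probability measure $\pi$ and a measurable set $\mathcal T$ satisfy*

$$\Big(\int h\,d\pi\Big)^2\le\mathcal E\,\mathcal D(h)$$

*for every bounded measurable $h$ vanishing on $\mathcal T$. Let $\zeta_0,\zeta_1,\dots$ be the chain with initial law $\pi$, and let $i_*$ be its hitting time of $\mathcal T$. Then*

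$$\Pr\Big(\sum_{i<i_*}g(\zeta_i)>a\Big)\le\sqrt{\mathcal EM/a}\qquad\forall a>0.$$

*Proof.* Define

$$h(\zeta)=1-\mathbb E_\zeta\prod_{i<i_*}\big(1+g(\zeta_i)/a\big)^{-1}.$$

Then $0\le h\le1$, and $h=0$ on $\mathcal T$. Outside $\mathcal T$, conditioning on the first move gives $h-Ph=(1-h)g/a$. Hence $\mathcal D(h)=a^{-1}\int h(1-h)g\,dw\le M/(4a)$. On the event in question the product is at most $1/2$. The probability of that event is therefore at most $2\int h\,d\pi\le\sqrt{\mathcal EM/a}$. □

The second preparation is the inductive estimate. Only its integral inequality (7) is used in the induction, so the large factor in (6) is paid once and not at every level.

**Proposition 4.1** *Let Assumption A hold. Put $\Pi=C_0mL^2$ and $A_k=\Pi^{1+\lceil\max\{k,0\}/q\rceil}$, where $C_0$ is a sufficiently large absolute constant. For each $k\le m$ and $\eta>0$ there is a Borel function $b_k(\cdot,\eta)$ such that $\mathrm{INV}_k(z,y,\eta)$ makes at most $b_k(y,\eta)$ evaluations in expectation for every admissible input. Moreover,*

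$$b_k(y,\eta)\le A_ke^{q\gamma n},\tag{6}$$

*and every $\eta$-weight $\omega$ satisfies*

$$\int\omega(p)\,b_k(H_k(p),\eta)\,J_k(p)\,dp\le A_k\int\omega(p)J_{k+q}(p)\,dp.\tag{7}$$

*Proof.* For $k\le0$, take $b_k=L$. Let $k\ge1$, and suppose that the claim holds for all smaller indices. Fix an admissible input $(z,y,\eta)$. In the first three parts below we also fix a level $l\in\{1,\dots,k\}$ and condition on one target $y'$ of that level. The constants $C$ do not depend on $C_0$.

*Part 1. An ideal chain and its total cost.* Put $f=H_l\circ H_s^{-1}$ and $w_j=W_j\circ f$. Both $f$ and $f^{-1}$ have Lipschitz constant $K^2$.

The *ideal chain* makes the proposal (a) and accepts it with probability $\frac12\min\{1,w_{j'}(u')/w_j(u)\}$. It is reversible with respect to the measure $w$ that has density $w_j$ on layer $j$. Its Dirichlet form is

$$\mathcal D(h)=\sum_{j=1}^{L-1}\iint a_j(u,u')\big(h(j,u)-h(j+1,u')\big)^2du\,du',$$

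where

$$a_j(u,u')=\frac{\min\{w_j(u),w_{j+1}(u')\}}{4\,\mathrm{vol}(\tau_j)}\quad\text{if }\|u-u'\|\le\tau_j,$$

and $a_j(u,u')=0$ otherwise. Define

$$\mathcal T=\{(L,u):\|f(u)-y'\|\le3\sigma_L\},\qquad g(j,u)=2+b_s(u,\eta_j)+\mathbb E\,b_s(u',\eta_j),$$

where the expectation is over the proposal (a). Given the whole past, a move of an actual walk from $(j,u)$ has expected cost at most $g(j,u)$.

The function $\log(W_j\circ H_l)$ has Lipschitz constant $2nK/\sigma_j=1/(3nK^2\eta_j)$, so $W_j\circ H_l$ is an $\eta_j$-weight. Since $s+q=l$, the induction hypothesis (7) and inequality (5) give

$$\int w_j(u)\,b_s(u,\eta_j)\,du\le A_s\int W_j(H_l(p))J_l(p)\,dp\le2A_s.$$

Similarly, $J_s\le J_l$ gives $\int w_j\le2$. The increment $u'-u$ has norm at most $2\tau_j$, and its law does not depend on $u$. For such increments $w_j(u)\le e\,w_j(u')$. Consequently,

$$\int g\,dw\le CLA_{k-q}.\tag{8}$$

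*Part 2. A random path to $\mathcal T$.* Let $Y$ be uniform in $B(H_{l-1}(z),\sigma)$, and put

$$V_0=H_l(H_{l-1}^{-1}(Y)),\qquad V_j=y'+\beta^j(V_0-y'),\qquad Z_j=f^{-1}(V_j).$$

The mapping $H_l\circ H_{l-1}^{-1}$ has Lipschitz constant $1+\gamma K^2=1+1/n$, and $J_{l-1}\le J_l$. Hence $V_j$ lies in

$$B_j:=B\big(c_j,(1+1/n)\sigma_j\big)$$

and has density at most $1/\mathrm{vol}(\sigma_j)$. By a change of variables, the density of $Z_j$ at $u$ is at most

$$R_l(H_s^{-1}(u))/\mathrm{vol}(\sigma_j).\tag{9}$$

Also $\|V_0-y'\|\le3\sigma$, so

$$\|Z_{j+1}-Z_j\|\le3K^2(1-\beta)\sigma_j=\tau_j/(32n).\tag{10}$$

For $1\le j\le L$, let $U_j=Z_j$ if $j$ is even. If $j$ is odd, let $U_j$ be uniform in $B\big(Z_{j+1},(1-\frac1{4n})\tau_j\big)$, conditionally on $Y$. Then $(L,U_L)\in\mathcal T$. By (10), $\|U_{j+1}-U_j\|\le\tau_j$ and $\|U_j-Z_j\|\le2\tau_j$. The latter bound gives $\|f(U_j)-c_j\|\le(1+2/n)\sigma_j$, and so

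$$w_j(U_j)\ge e^{-4}/\mathrm{vol}(\sigma_j).\tag{11}$$

Let $\varphi_j$ be the joint density of $(U_j,U_{j+1})$, and let $\hat\jmath$ be the even one of $j$ and $j+1$. The point $U_{\hat\jmath}=Z_{\hat\jmath}$ determines $Y$. Given this point, the other point has density at most $C/\mathrm{vol}(\tau_j)$, because $\beta^n\ge1/2$. It follows from (9) and (11) that, almost surely,

$$\frac{\varphi_j(U_j,U_{j+1})}{a_j(U_j,U_{j+1})}\le C\,R_l\big(H_l^{-1}(V_{\hat\jmath})\big).$$

Taking expectations and using the density bound for $V_{\hat\jmath}$, we obtain

$$\sum_{j=1}^{L-1}\iint\frac{\varphi_j^2}{a_j}\le C\,\mathcal R,\qquad\text{where}\quad\mathcal R:=\sum_{j=1}^L\frac1{|B_j|}\int_{B_j}R_l(H_l^{-1}(v))\,dv.$$

Let $\pi$ be the law of $(1,U_1)$, and let $h$ be a bounded measurable function vanishing on $\mathcal T$. The Cauchy–Schwarz inequality gives

$$\Big(\int h\,d\pi\Big)^2=\Big(\sum_{j=1}^{L-1}\mathbb E\big[h(j,U_j)-h(j+1,U_{j+1})\big]\Big)^2\le C\,\mathcal R\,\mathcal D(h).$$

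Put $X=LA_{k-q}\mathcal R\ge1$. For the ideal chain started at $(1,U_1)$, let $\psi_a(Y)$ be the conditional probability, given $Y$, that $\sum_{i<i_*}g(\zeta_i)>a$. Lemma 4.1 and (8) yield

$$\mathbb E\,\psi_a(Y)\le C\sqrt{X/a}.\tag{12}$$

*Part 3. The cost of a search.* Condition on everything computed before the search. Consider the walk whose initial point $\tilde z$ was computed for the target $Y$ of level $l-1$. For the analysis, let this walk continue after it stops.

We have $\|H_s(\tilde z)-Z_0\|\le K\delta\eta\le\tau_1/(8n)$, and (10) gives $\|Z_0-Z_2\|\le\tau_1/(8n)$. The ball from which the walk draws its initial state is therefore contained in the ball from which $U_1$ is drawn. The ratio of their volumes is at most $2$.

The points $H_l(p_1)$ and $H_l(p_2)$ in (c) lie within $K\delta\eta_j$ of $f(u)$ and $f(u')$, respectively. Hence the actual and ideal acceptance probabilities agree up to a factor

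$$\exp(6nK\delta\eta_j/\sigma_j)\le e^\delta.$$

Both are at most $1/2$, so the actual rejection probability is also at most $e^\delta$ times the ideal one. Since $\delta T_0\le1$, the law of the actual states $(\zeta_0,\dots,\zeta_{T_0})$ is at most $2e$ times their law under the ideal chain, given $Y$.

If a move enters $\mathcal T$, then its point $p_2$ satisfies

$$\|H_l(p_2)-y'\|\le3\sigma_L+K\delta\eta_{L-1}\le4\sigma_L\le\delta\eta/K.$$

The walk thus stops during that move at the latest.

Let $T$ be the total cost of the moves made until the walk stops, and let $0<t<T_0$. Every move costs at least one evaluation. So $T>t$ implies that the moves with index $i<\min\{i_*,T_0\}$ cost more than $t$ in total.

Among these moves, retain those with $g(\zeta_0)+\dots+g(\zeta_i)\le a$. Whether a move is retained is known before it is made, so the retained moves have expected total cost at most $a$. The probability that some move is not retained is at most $2e\,\psi_a(Y)$. By Markov's inequality, the conditional probability of $T>t$ is at most

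$$2e\,\psi_a(Y)+a/t.$$

This bound depends on the earlier computations only through $Y$. The four walks are conditionally independent, and their four targets are independent of each other and of $y'$. Let $T_1,\dots,T_4$ be their costs. Taking $a=X^{1/3}t^{2/3}$ and using (12), we get

$$\Pr\big(\min\{T_0,T_1,\dots,T_4\}>t\ \big|\ y'\big)\le C(X/t)^{4/3}\qquad\forall t>0.$$

The search makes at most $5(\min\{T_0,T_1,\dots,T_4\}+2)$ evaluations. Integrating the tail bound shows that its expected cost, given $y'$, is at most

$$CX=CLA_{k-q}\mathcal R.\tag{13}$$

*Part 4. Summation over the levels.* Put $\bar z=H_k^{-1}(y)$. Admissibility gives $\|H_l(z)-H_l(\bar z)\|\le\sigma/n$, and hence

$$B_j\subseteq B\Big(H_l(\bar z)+(1-\beta^j)\big(y'-H_l(\bar z)\big),\ (1+2/n)\sigma_j\Big).$$

The ratio of these two volumes is at most $e$. For $l=k$ we have $y'=H_l(\bar z)$. For $l<k$, the law of $y'$ is at most $e$ times the uniform law on $B(H_l(\bar z),(1+1/n)\sigma)$.

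Let $\xi$ and $\xi'$ be independent and uniform in $B(0,1)$, and define

$$\xi_{l,j}=(1-\beta^j)(1+1/n)\sigma\xi+\beta^j(1+2/n)\sigma\xi',$$

with the first term omitted when $l=k$. The law of $\xi_{l,j}$ depends on neither $z$ nor $y$, and $\|\xi_{l,j}\|\le3\sigma=3nK\eta$.

Each level has at most four searches, and Steps 1 and 2 of the procedure cost at most $4L+1$ evaluations. By (3) and (13), the expected cost of $\mathrm{INV}_k(z,y,\eta)$ is therefore at most

$$b_k(y,\eta):=C_1LA_{k-q}\sum_{l=1}^k\sum_{j=1}^L\mathbb E\,R_l\Big(H_l^{-1}\big(H_l(\bar z)+\xi_{l,j}\big)\Big)$$

for an absolute constant $C_1\ge1$.

Take $C_0=(1+e)C_1$, and note that $A_k=\Pi A_{k-q}$. Then (6) follows from (3). Inequality (7) follows by applying Lemma 2.3 to each term, for each value of $\xi_{l,j}$. □

*Proof of Theorem 4.1.* We may assume $r(x^0)>0$. With $p=[z^0]_+$, we have $G(z^0)=F(p)-F(x^0)+x^0-p$. Thus $\|G(z^0)\|\le2r(x^0)$, and so $\|z^0-z^*\|\le d_0$.

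Suppose that $\|z^i-z^*\|\le d_i$. Since $H_m(z^*)=z^*$ and $\theta_m\ge12\kappa$, inequality (2) gives $\|H_m^{-1}(z^i)-z^*\|\le d_i/4$. The input $(z^i,z^i,2d_i)$ is therefore admissible, and

$$\|z^{i+1}-z^*\|\le2\delta d_i+d_i/4\le d_{i+1}.$$

At termination $d_i\le\varepsilon r(x^0)/2$. The returned point $x=[z^i]_+$ satisfies $\|x-x^*\|\le d_i$. Since $z^i=x-F(x)+G(z^i)$, it also satisfies $r(x)\le\|G(z^i)\|\le2d_i$.

By Proposition 4.1, each outer iteration has expected cost at most $\Pi^{2+m/q}e^{q\gamma n}$. We have $\log\Pi\le C\log(n\kappa)$ and $m\gamma\le C\log\kappa$. The choice of $q$ then gives

$$(2+m/q)\log\Pi+q\gamma n\le C\log(n\kappa)+C\sqrt{n\log\kappa\,\log(n\kappa)}.$$

The first term is absorbed by the second, because $\log(n\kappa)\le n\log\kappa$ for $\kappa\ge2$. The number of outer iterations is at most $C\kappa\log(2/\varepsilon)$, and the factor $C\kappa$ is absorbed in the same way. □

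As in [18], coercivity lets us replace global Lipschitz continuity by Lipschitz continuity on a bounded set.

**Corollary 4.1** *Let $F$ be a uniform P-function on $S$ with known modulus $\mu$, and let $x^0\in S$ with $F(x^0)\ne0$. Suppose that $F$ has a known Lipschitz constant $\Lambda>0$ on*

$$S'=\{x\in S:\ \|x_i-x_i^0\|\le2\|F(x^0)\|/\mu,\ \ i=1,\dots,N\}.$$

*Then (1) has a unique solution $x^*$. Using projections onto $S'$, a point $x\in S$ with $\|x-x^*\|\le\varepsilon\|F(x^0)\|/\Lambda$ can be found within the bound of Theorem 4.1 for $\kappa=\max\{2,\Lambda/\mu\}$.*

*Proof.* Apply Theorem 4.1 to $F/\Lambda$ on the product set $S'$. The initial natural residual of this problem is at most $\|F(x^0)\|/\Lambda$. Its solution $\hat x$ satisfies $\langle F_i(\hat x),x_i^0-\hat x_i\rangle\ge0$ for every $i$, and so

$$\mu\|x^0-\hat x\|^2\le\max_i\langle F_i(x^0),x_i^0-\hat x_i\rangle\le\|F(x^0)\|\,\|x^0-\hat x\|.$$

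The added constraints are thus inactive at $\hat x$, which therefore solves (1). Uniqueness follows from Definition 2.1. □

## 5 Concluding Remarks

On a Cartesian product, the uniform P-property was known to give a unique solution and bounded level sets. We have shown that, for a Lipschitz mapping with $\log\kappa=o(\sqrt n)$, it also gives a randomized method with a subexponential expected number of evaluations. The method uses only projections and values of $F$ on $S$. Jacobian determinants appear in the analysis but are never computed.

The result has clear limits. The constants are large, and the method is not intended for practical computation. When $\kappa$ is exponential in $n$, the bound is not subexponential. In particular, it gives no subexponential algorithm for general P-matrix linear complementarity problems.

We have proved no lower bound. It would be interesting to know whether randomization can be avoided, and whether a number of evaluations polynomial in $n$ and $\kappa$ suffices, as it does for strongly monotone mappings.
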